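\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Error Analysis of Structured Superposition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a superposition model, one observes noisy linear measurements of a sum of structured parameters and seeks to recover every summand. Gu and Banerjee showed that, under sub-Gaussian design and noise, the error of constrained least squares is governed by the largest Gaussian width of the component error cones. Their proof uses the small-ball method, generic chaining and the majorizing measure theorem. We prove the same theorem from first principles. The restricted eigenvalue condition, the noise bound and the width bound all follow from one exponential moment inequality. We prove that inequality in about a page, using a projected Gaussian random walk, telescoping sums and Jensen's inequality.
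\end{abstract}

\section{Introduction}\label{sec:intro}

Many high dimensional parameters are sums of simple parts. Examples include signals whose parts are sparse in different bases \cite{DH} and matrices with a low rank part and a sparse part \cite{CLMW}. Gu and Banerjee \cite{GB} studied the general model
\[
y=X\sum_{i=1}^k\theta_i^*+\omega ,
\]
with design $X\in\R^{n\times p}$ and noise $\omega\in\R^n$, where an arbitrary norm $R_i$ describes the structure of $\theta_i^*\in\R^p$. Their estimate $\{\hat\theta_i\}$ is any solution of
\begin{equation}\label{eq:est}
\min_{\theta_1,\dots,\theta_k}\Big\|y-X\sum_{i=1}^k\theta_i\Big\|_2^2
\qquad\text{s.t.}\quad R_i(\theta_i)\le R_i(\theta_i^*),\quad i=1,\dots,k .
\end{equation}
The error $\hat\theta_i-\theta_i^*$ belongs to the closed convex cone $\cC_i$ generated by $\{\Delta:R_i(\theta_i^*+\Delta)\le R_i(\theta_i^*)\}$. The cones have \emph{structural coherence} (SC) with constant $\rho\in(0,1]$ if
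\begin{equation}\label{eq:sc}
\Big\|\sum_{i=1}^k\Delta_i\Big\|_2\ge\rho\sum_{i=1}^k\|\Delta_i\|_2
\qquad\text{for all }\Delta_i\in\cC_i .
\end{equation}
The main result of \cite{GB}, Theorem 6 there, concerns sub-Gaussian $X$ and $\omega$. It says that under SC, once $n$ is of order $W^2/\rho^2$, with high probability
\begin{equation}\label{eq:W}
\sum_{i=1}^k\|\hat\theta_i-\theta_i^*\|_2\le \frac{CW}{\rho^2\sqrt n},
\qquad\text{where}\quad W=\max_i w(\cC_i\cap B_p)+\sqrt{\log k}
\end{equation}
and $w$ denotes Gaussian width.

In this paper we give a short proof of this theorem in its full generality. The hard step is to bound the supremum of a non-Gaussian process by a Gaussian width with no logarithmic loss, and this step is usually imported from Talagrand's work \cite{Tal}. We prove it directly, in a form that covers nonlinear processes and includes the tail bound. The theorem then follows by applying this form to three processes. The proof quotes no result from empirical process theory, concentration of measure or information theory. It does build on ideas from recent work on Gaussian widths \cite{PZ,Zad,KC}, which we credit in Section~\ref{sec:related}.

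\medskip\noindent{\bf Notation}: $B_p$ and $S^{p-1}$ are the Euclidean unit ball and sphere, and $g\sim N(0,I_p)$. The Gaussian width of $T$ is $w(T)=\E\sup_{u\in T}\ip gu$, with $w(\emptyset)=0$. As in \cite{Ver}, a random variable has sub-Gaussian norm $\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|\xi|^q)^{1/q}$, and a random vector has $\|Z\|_{\psi_2}=\sup_{\|u\|_2=1}\|\ip Zu\|_{\psi_2}$.

\medskip
Section~\ref{sec:det} reduces the theorem to two estimates on a single set, and Section~\ref{sec:sup} states the inequality that yields both. Section~\ref{sec:re} treats the design. Section~\ref{sec:bound} treats the noise and gives the error bound. Sections~\ref{sec:related} and~\ref{sec:conc} contain related work and conclusions. Every statement is proved in the Appendix.

\section{Error Set and Deterministic Bound}\label{sec:det}

We work on the set of normalized errors, called $\bar{\mathcal H}$ in \cite{GB}:
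\[
\cK=\Big\{\sum_{i=1}^k\Delta_i:\ \Delta_i\in\cC_i,\ \sum_{i=1}^k\|\Delta_i\|_2\le1\Big\}.
\]
It is a linear image of a compact convex set, so it is compact and convex. Also $0\in\cK\subseteq B_p$. The usual optimality argument for least squares gives the following.

\begin{lemma}[Deterministic bound]\label{lem:det}
Assume SC. Suppose that $\|Xu\|_2\ge a>0$ and $\ip\omega{Xu}\le b$, with $b\ge0$, for all $u\in\cK$ such that $\|u\|_2\ge\rho$. Then every solution of \eqref{eq:est} satisfies $\sum_i\|\hat\theta_i-\theta_i^*\|_2\le 2b/a^2$.
\end{lemma}

It remains to find $a$ and $b$ in terms of $w(\cK)$, and to bound $w(\cK)$ in terms of $W$.

\section{Suprema of Sub-Gaussian Processes}\label{sec:sup}

All three tasks use the following exponential form of Talagrand's comparison inequality.

\begin{theorem}[Supremum bound]\label{th:sup}
Let $T\subseteq B_p$ be compact and convex with $0\in T$, and let $\sigma>0$. Let $F$ be a random continuous function on $T$ such that $F(0)=0$ and
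\begin{equation}\label{eq:inc}
\E\, e^{s(F(u)-F(v))}\le e^{s^2\sigma^2\|u-v\|_2^2/2}\qquad\text{for all }u,v\in T,\ s>0 .
\end{equation}
Then, for all $\lambda,t>0$,
\begin{align}
\E\exp\Big(\frac\lambda\sigma\sup_TF\Big)&\le\exp\big(20\lambda\, w(T)+4\lambda^2\big),\label{eq:mgf}\\
P\Big(\sup_TF>\sigma\big(20\,w(T)+4t\big)\Big)&\le e^{-t^2}.\label{eq:tail}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:sup}, approximates a point $u\in T$ by adding Gaussian noise and projecting back onto $T$, with the noise halved at each step. We compare this sequence with a walk that adds the same noise to its own previous position. The walk does not depend on $u$, which is what makes the bound uniform over $T$. The cost of replacing one sequence by the other is a weighted sum of squared approximation errors, and a telescoping argument bounds that sum by $4w(T)$.

A first application, to $F(u)=\ip gu$ on each $\cC_i\cap B_p$, controls the width of $\cK$.

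\begin{lemma}[Width of the error set]\label{lem:width}
With $W$ as in \eqref{eq:W}, we have $w(\cK)\le20\,W$.
\end{lemma}

\section{Restricted Eigenvalue Condition}\label{sec:re}

We make the design assumption of \cite[Section 4]{GB}.

\medskip\noindent{\bf (D)} The rows $X_1,\dots,X_n$ of $X$ are independent copies of a vector $Z$ with $\|Z\|_{\psi_2}\le\sigma_x$ and $\alpha:=\inf_{u\in S^{p-1}}\E|\ip Zu|>0$.

\medskip
The vector $Z$ need not be centered or isotropic. Taking $q=1$ in the definition of the norm shows that $\alpha\le\sigma_x$. The parameter $\alpha$ enters our constants, as it does in the proof in \cite{GB}; the example $Z=0$ shows that some such parameter is needed. If $Z$ is isotropic, then $\xi=\ip Zu$ satisfies $1=(\E\xi^2)^2\le\E|\xi|\,\E|\xi|^3$ for unit $u$. In that case $\alpha\ge(\sqrt3\sigma_x)^{-3}$, and only sub-Gaussian norms remain in the constants.

For $t>0$, write
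\[
\Gamma_t=20\,w(\cK)+4t .
\]
We bound $\|Xu\|_2$ from below by $\|Xu\|_1/\sqrt n$. The $\ell_1$ norm is a sum of independent terms whose increments are controlled by the triangle inequality, so Theorem~\ref{th:sup} applies to it after centering.

\begin{lemma}[Restricted eigenvalue]\label{lem:re}
Under (D), with probability at least $1-e^{-t^2}$,
\[
\|Xu\|_2\ge\alpha\sqrt n\,\|u\|_2-4\sigma_x\Gamma_t\qquad\text{for all }u\in\cK .
\]
\end{lemma}

\section{Noise and the General Error Bound}\label{sec:bound}

The noise assumption is also that of \cite{GB}. It allows dependent coordinates.

\medskip\noindent{\bf (N)} The vector $\omega$ is centered, independent of $X$, and $\|\omega\|_{\psi_2}\le\sigma_\omega$ for some $\sigma_\omega>0$.

\begin{lemma}[Noise-design interaction]\label{lem:nd}
Under (D) and (N), with probability at least $1-3e^{-t^2}-e^{-n}$,
\[
\ip\omega{Xu}\le42\,\sigma_x\sigma_\omega\sqrt n\,\Gamma_t\qquad\text{for all }u\in\cK .
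\]
\end{lemma}

Inserting Lemmas~\ref{lem:width}--\ref{lem:nd} into Lemma~\ref{lem:det} gives the error bound at any confidence level.

\begin{theorem}[Error bound]\label{th:main}
There are absolute constants $c_0,C_0$ with the following property. Assume (D), (N) and the SC condition \eqref{eq:sc}. Let $t>0$ and $n\ge c_0\,\sigma_x^2(W+t)^2/(\alpha\rho)^2$. Then, with probability at least $1-5e^{-t^2}$, every solution of \eqref{eq:est} satisfies
\[
\sum_{i=1}^k\|\hat\theta_i-\theta_i^*\|_2\le C_0\,\frac{\sigma_x\sigma_\omega}{\alpha^2}\cdot\frac{W+t}{\rho^2\sqrt n}.
\]
\end{theorem}

The choice $t=W$ gives the theorem of Gu and Banerjee, in which the sample size is expressed through spherical caps.

\begin{corollary}[{\cite[Theorem 6]{GB}}]\label{cor:gb}
Assume (D), (N) and SC, and put $c=32c_0\sigma_x^2/\alpha^2$ and $C=2C_0\sigma_x\sigma_\omega/\alpha^2$. If $n>c\,(\max_iw^2(\cC_i\cap S^{p-1})+\log k)/\rho^2$, then with probability at least $1-5e^{-W^2}$,
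\[
\sum_{i=1}^k\|\hat\theta_i-\theta_i^*\|_2\le C\,\frac{\max_iw(\cC_i\cap B_p)+\sqrt{\log k}}{\rho^2\sqrt n}.
\]
\end{corollary}

Nothing is lost in the probability. The failure bound in \cite{GB} is a sum that includes a term $c_1\exp(-c_2w^2(\cK))$ from Lemma 3 there. By Lemma~\ref{lem:width}, ours is at most $5\exp(-w^2(\cK)/400)$.

\section{Related Work}\label{sec:related}

Superposition of many components was analyzed by McCoy and Tropp \cite{MT} under random rotations of the components. The setting used here, the error bound, and its division into design, noise and width estimates are due to Gu and Banerjee \cite{GB}. We first compare our proof with theirs, and then with the routes that later work makes available.

For the design, \cite{GB} use the small-ball method \cite{Men,Tro}, which rests on symmetrization, contraction and bounded differences. They combine it with the Paley--Zygmund inequality, generic chaining and the majorizing measure theorem \cite{Tal}. For the noise they use a chaining tail bound, Bernstein's inequality and a further symmetrization. For the width they use Gaussian concentration. Here Theorem~\ref{th:sup} and elementary moment generating function bounds replace all of these.

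The matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV} gives a quick route to restricted eigenvalues for isotropic rows, and Chen and Liu \cite{CL} extend it to corrupted measurements. Its proof again needs Talagrand's theorem, together with a separate analysis of the increments of $\|Xu\|_2$. Working with $\|Xu\|_1$ avoids that analysis. Uniform deviation bounds for the $\ell_1$ norm are known from \cite{Sch,PV} for Gaussian matrices.

Up to constants, the statement of Theorem~\ref{th:sup} is a known consequence of generic chaining and \cite{Tal}, and the comparison inequality has several recent proofs. Liu \cite{Liu} lifts the problem to a stationary process and applies the Dudley--Fernique theorem; see also van Handel \cite{vH}. The short argument of Song and Talagrand \cite{ST} takes the comparison of \cite{Tal} as an input. Pathak and Zhivotovskiy \cite[Theorem 2.2]{PZ} and Zadik \cite[Proposition 2.3]{Zad} express Gaussian width as an integral of least squares errors over noise levels. \emph{Step (a) in Appendix~\ref{app:sup} is a dyadic, one-sided form of their identity.} Zadik deduces the majorizing measure lower bound from it, using the I-MMSE formula \cite{GSV}, a rate-distortion integral and minimax duality.

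The closest proof is that of Khribch and Ch\'erief-Abdellatif \cite{KC}. They observe a random maximizer in Gaussian noise, bound the information at each noise level by the risks at coarser levels, and sum over levels. Our steps (b) and (c) have the same outline. Their argument uses posterior means along a Brownian coupling, mutual information inequalities and an optimal transport identity. It gives better constants than ours, as well as domination in convex order, which we do not address. They also report a route through projection integrals and testing in a note of Zhivotovskiy, which we have not seen.

What we add is the projected walk, an explicit reference law that depends on neither the process nor its maximizer. With it, no posterior, coupling or duality is needed. The resulting inequality \eqref{eq:path} holds for each realization of $F$, so the tail bound for nonlinear processes needs no separate concentration argument.

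The change of measure in step (b) is the Donsker--Varadhan inequality \cite{DV}. It was used at multiple scales in \cite{AB,AAV}, and with noisy approximations in \cite{ZTL}. The Gaussian averaging by which we bound $\|\omega\|_2$ is a standard device; see \cite{HKZ}.

\section{Conclusions}\label{sec:conc}

The componentwise error bound for superposition models follows from the optimality of least squares and one inequality for suprema, whose proof is elementary. The argument covers arbitrary norms, any number of components, non-centered and anisotropic designs, and dependent noise coordinates. It also makes the dependence on $\sigma_x$, $\sigma_\omega$, $\alpha$ and the confidence level explicit. We have not optimized the numerical constants.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:det}}

Let $\Delta_i=\hat\theta_i-\theta_i^*\in\cC_i$ and $S=\sum_i\|\Delta_i\|_2$. We may assume $S>0$. Then $u=S^{-1}\sum_i\Delta_i$ lies in $\cK$, and $\|u\|_2\ge\rho$ by SC. Since $\{\theta_i^*\}$ is feasible for \eqref{eq:est}, we have $\|\omega-SXu\|_2^2\le\|\omega\|_2^2$. Expanding the square gives
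\[
Sa^2\le S\|Xu\|_2^2\le2\ip\omega{Xu}\le2b ,
\]
as claimed. \qed

\section{Suprema of Sub-Gaussian Processes}

\subsection{Proof of Theorem \ref{th:sup}}\label{app:sup}

Replacing $F$ by $F/\sigma$, we may assume $\sigma=1$. Let $\Pi$ be the Euclidean projection onto $T$, and put $s_j=2^j\lambda$ for $j\ge0$. Let $g_1,g_2,\dots$ be independent copies of $g$, independent of $F$, and let $\E_g$ denote expectation over these vectors alone. Fix $u\in T$ and define $x_0=z_0=0$ and
\[
x_j=\Pi(u+g_j/s_j),\qquad z_j=\Pi(z_{j-1}+g_j/s_j)\qquad(j\ge1).
\]
The walk $(z_j)$ does not depend on $u$. Write $d_j=\E_g\|x_j-u\|_2^2$, so that $d_0\le1$.

\medskip\noindent{\bf (a) Approximation errors.} For $s>0$, let
\[
\phi(s)=\E\max_{v\in T}\Big\{\ip g{v-u}-\frac s2\|v-u\|_2^2\Big\}.
\]
Taking $v=u$ shows $\phi(s)\ge0$, and dropping the quadratic term shows $\phi(s)\le w(T)$. By completing the square, the maximizer is $v=\Pi(u+g/s)$. Using the maximizer for $s_j$ as a candidate for $s_{j-1}=s_j/2$ gives $\phi(s_{j-1})\ge\phi(s_j)+s_jd_j/4$. Summing over $j$,
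\begin{equation}\label{eq:D}
D:=\sum_{j\ge1}s_jd_j\le4\,w(T).
\end{equation}

\noindent{\bf (b) Change of measure.} We claim that for $j\ge1$ and every continuous $h:T\times T\to\R$,
\begin{equation}\label{eq:com}
\E_g\,h(x_{j-1},x_j)\le\log\E_g\,e^{h(z_{j-1},z_j)}+\frac12\sum_{l=1}^js_l^2d_{l-1}.
\end{equation}
Let $f_x$ and $f_z$ be the densities on $(\R^p)^j$ of the two sequences before projection, $(u+g_l/s_l)_{l\le j}$ and $(z_{l-1}+g_l/s_l)_{l\le j}$. Write $\eta=(\eta_1,\dots,\eta_j)$ and $\eta_0=0$. Given the earlier coordinates, $\eta_l$ is Gaussian with covariance $s_l^{-2}I_p$. Its mean is $u$ under $f_x$ and $\Pi\eta_{l-1}$ under $f_z$. Hence
\[
L(\eta):=\log\frac{f_x(\eta)}{f_z(\eta)}=\sum_{l=1}^j\frac{s_l^2}2\Big(\|\eta_l-\Pi\eta_{l-1}\|_2^2-\|\eta_l-u\|_2^2\Big).
\]
Under $f_x$, the vector $\eta_l-u$ is centered and independent of $\eta_{l-1}$, so $\int Lf_x=\frac12\sum_{l\le j}s_l^2d_{l-1}$. With $H(\eta)=h(\Pi\eta_{j-1},\Pi\eta_j)$, Jensen's inequality gives
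\[
\log\int e^Hf_z=\log\int e^{H-L}f_x\ge\int(H-L)f_x ,
\]
which is \eqref{eq:com}.

\medskip\noindent{\bf (c) Summation.} Define
\[
h_j(v,v')=s_j\big(F(v')-F(v)\big)-\frac{s_j^2}2\|v'-v\|_2^2,\qquad
M_j=\E_g\,e^{h_j(z_{j-1},z_j)},\qquad M=\sum_{j\ge1}2^{-j}M_j .
\]
The positive random variables $M_j$ and $M$ depend on $F$ but not on $u$. By \eqref{eq:inc} and Tonelli's theorem, $\E M_j\le1$, and so $\E M\le1$.

Fix a realization of $F$. Apply \eqref{eq:com} to $h_j$, use $\E_g\|x_j-x_{j-1}\|_2^2\le2(d_j+d_{j-1})$, and divide by $s_j$:
\[
\E_g\big[F(x_j)-F(x_{j-1})\big]\le\frac{2^{-j}\log M_j}{\lambda}+s_j(d_j+d_{j-1})+\frac1{2s_j}\sum_{l=1}^js_l^2d_{l-1}.
\]
Sum over $j=1,\dots,J$. The left side telescopes to $\E_gF(x_J)$. By concavity of the logarithm, with the leftover weight $2^{-J}$ placed at $1$, the first terms on the right add up to at most $\lambda^{-1}\log(M+2^{-J})$. Since $\sum_{j\ge l}1/(2s_j)=1/s_l$, the other terms add up to at most
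\[
\sum_{j\ge1}s_jd_j+2\sum_{j\ge1}s_jd_{j-1}=D+4(\lambda d_0+D)\le20\,w(T)+4\lambda ,
\]
where we used $s_j=2s_{j-1}$ and \eqref{eq:D}.

Now let $J\to\infty$. By \eqref{eq:D}, $d_J\to0$. Since $F$ is continuous and bounded on $T$, it follows that $\E_gF(x_J)\to F(u)$. Therefore
\begin{equation}\label{eq:path}
F(u)\le\frac{\log M}\lambda+20\,w(T)+4\lambda .
\end{equation}
The right side does not depend on $u$, so it bounds $\sup_TF$. Multiplying by $\lambda$, exponentiating and using $\E M\le1$ gives \eqref{eq:mgf}. By Markov's inequality, the probability in \eqref{eq:tail} is at most $e^{4\lambda^2-4\lambda t}$, which equals $e^{-t^2}$ for $\lambda=t/2$. \qed

\subsection{Proof of Lemma \ref{lem:width}}

Let $G_i=\sup_{u\in\cC_i\cap B_p}\ip gu\ge0$. For $\Delta_i\in\cC_i$ we have $\ip g{\sum_i\Delta_i}\le\sum_i\|\Delta_i\|_2G_i$, so $w(\cK)\le\E\max_iG_i$. The process $\ip gu$ satisfies \eqref{eq:inc} with $\sigma=1$. By Jensen's inequality and \eqref{eq:mgf},
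\[
w(\cK)\le\frac1\lambda\log\sum_{i=1}^k\E e^{\lambda G_i}\le20\max_iw(\cC_i\cap B_p)+4\lambda+\frac{\log k}\lambda .
\]
The infimum over $\lambda>0$ of the last two terms is $4\sqrt{\log k}$. \qed

\section{Proof of Lemma \ref{lem:re}}

We first record a standard scalar fact. If $\|\xi\|_{\psi_2}\le\tau$, then
\begin{equation}\label{eq:scalar}
\E e^{s(\xi-\E\xi)}\le e^{8s^2\tau^2}\qquad\text{for all }s\in\R .
\end{equation}
Indeed, let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and symmetry, the left side is at most $\E e^{s(\xi-\xi')}=\sum_{m\ge0}s^{2m}\E(\xi-\xi')^{2m}/(2m)!$. Now use $\E(\xi-\xi')^{2m}\le(2\tau)^{2m}(2m)^m$ and $(2m)!\ge m^m\,m!$.

Let $F(u)=\E\|Xu\|_1-\|Xu\|_1$. Then $F(u)-F(v)=\sum_{r=1}^n(\xi_r-\E\xi_r)$, where the variables $\xi_r=|\ip{X_r}v|-|\ip{X_r}u|$ are independent. Since $|\xi_r|\le|\ip{X_r}{u-v}|$, we have $\|\xi_r\|_{\psi_2}\le\sigma_x\|u-v\|_2$. By \eqref{eq:scalar}, $F$ satisfies \eqref{eq:inc} with $\sigma=4\sigma_x\sqrt n$. By \eqref{eq:tail}, with probability at least $1-e^{-t^2}$, every $u\in\cK$ satisfies
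\[
\sqrt n\,\|Xu\|_2\ge\|Xu\|_1=n\,\E|\ip Zu|-F(u)\ge n\alpha\|u\|_2-4\sigma_x\sqrt n\,\Gamma_t .
\]
Divide by $\sqrt n$. \qed

\section{Error Bound}

\subsection{Proof of Lemma \ref{lem:nd}}

Write
\[
\ip\omega{Xu}=F(u)+\E\ip Zu\sum_{r=1}^n\omega_r,\qquad
F(u)=\sum_{r=1}^n\omega_r\big(\ip{X_r}u-\E\ip Zu\big).
\]
Given $\omega\ne0$, the process $F$ satisfies \eqref{eq:inc} with $\sigma=4\sigma_x\|\omega\|_2$, by \eqref{eq:scalar}. If $\omega=0$, then $F=0$. Hence \eqref{eq:tail} gives $\sup_{\cK}F\le4\sigma_x\|\omega\|_2\Gamma_t$ except with probability $e^{-t^2}$.

To bound $\|\omega\|_2$, take $g'\sim N(0,I_n)$ independent of $\omega$. Applying \eqref{eq:scalar} given $g'$,
\[
\E\exp\frac{\|\omega\|_2^2}{64\sigma_\omega^2}=\E\exp\frac{\ip\omega{g'}}{\sqrt{32}\,\sigma_\omega}\le\E\exp\frac{\|g'\|_2^2}4=2^{n/2}.
\]
So $\|\omega\|_2\le10\sigma_\omega\sqrt n$ except with probability $2^{n/2}e^{-100n/64}\le e^{-n}$.

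Finally, $\sum_r\omega_r$ is centered and has sub-Gaussian norm at most $\sigma_\omega\sqrt n$. By \eqref{eq:scalar} and Markov's inequality, $|\sum_r\omega_r|\le6t\sigma_\omega\sqrt n$ except with probability $2e^{-36t^2/32}\le2e^{-t^2}$. Also $|\E\ip Zu|\le\sigma_x$ on $\cK$.

Outside the three exceptional events, $\ip\omega{Xu}\le\sigma_x\sigma_\omega\sqrt n\,(40\Gamma_t+6t)$ for all $u\in\cK$, and $6t\le2\Gamma_t$. \qed

\subsection{Proof of Theorem \ref{th:main}}

By Lemma~\ref{lem:width}, $\Gamma_t\le400(W+t)$. With $c_0=3200^2$, the hypothesis on $n$ gives $\alpha\rho\sqrt n\ge8\sigma_x\Gamma_t$. In particular $n\ge t^2$, because $\alpha\le\sigma_x$ and $\rho\le1$. Thus the conclusions of Lemmas~\ref{lem:re} and~\ref{lem:nd} hold together with probability at least $1-5e^{-t^2}$. On that event, Lemma~\ref{lem:det} applies with $a=\alpha\rho\sqrt n/2$ and $b=42\sigma_x\sigma_\omega\sqrt n\,\Gamma_t$, and gives
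\[
\sum_{i=1}^k\|\hat\theta_i-\theta_i^*\|_2\le\frac{336\,\sigma_x\sigma_\omega\Gamma_t}{\alpha^2\rho^2\sqrt n}.
\]
Take $C_0=336\cdot400$. \qed

\subsection{Proof of Corollary \ref{cor:gb}}

We may assume $W>1$, since otherwise $1-5e^{-W^2}<0$. Let $W'=\max_iw(\cC_i\cap S^{p-1})+\sqrt{\log k}$. If $\cC_i\neq\{0\}$, pick a unit vector $u_0\in\cC_i$. Then
\[
\sup_{u\in\cC_i\cap B_p}\ip gu=\max\Big\{0,\sup_{u\in\cC_i\cap S^{p-1}}\ip gu\Big\}\le\sup_{u\in\cC_i\cap S^{p-1}}\ip gu+\max\{0,-\ip g{u_0}\}.
\]
The last term has mean $(2\pi)^{-1/2}<1/2$. If $\cC_i=\{0\}$, both widths vanish. Hence $W\le W'+1/2$, and so $W\le2W'$. It follows that
\[
(2W)^2\le16\,W'^2\le32\Big(\max_iw^2(\cC_i\cap S^{p-1})+\log k\Big),
\]
and Theorem~\ref{th:main} applies with $t=W$. \qed

\end{document}
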